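\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\LA}{\mathrm{LA}}
\newcommand{\LT}{\mathrm{LT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator*{\osc}{osc}
\allowdisplaybreaks

\title{\bf Mixed Effects Mixture of Experts: Efficient Estimation for Bounded and Growing Clusters, and the Bias of the Laplace Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed effects mixture of experts (MEMoE) model of Yue, Yan, Han and Fu combines gated linear experts with a random effect shared within each subject. Its existing theory assumes that the expected Laplace log-likelihood is maximized at the true parameter. We develop a theory without this assumption. An explicit lattice approximation to the likelihood, which needs no mode search, gives an estimator that is consistent, asymptotically normal and efficient. This holds under second moments, whether the cluster sizes are bounded, diverging or a mixture of the two. For the Laplace estimator we prove consistency when the cluster sizes diverge at any speed. For clusters of size $n$ we find its limit law, including an explicit bias of order $1/n$. The bias of the random-effect covariance is negative definite whenever the experts differ. Consequently the assumption above fails, and the Laplace estimator is inconsistent, for every sufficiently large fixed $n$.
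\end{abstract}

\section{Introduction}

Linear mixed models describe the dependence among repeated measurements through random effects \citep{LW82}. Mixtures of experts describe latent regimes through a gate that chooses among regression models \citep{JJNH91}. The MEMoE model of \citet{Yue26} does both: each visit is routed to an expert, and the visits of a subject share one Gaussian random effect. The likelihood of a subject with $n$ visits and $K$ experts has $K^n$ terms, so Yue et al.\ maximize a Laplace approximation to it. Their Theorems 1 and 2 assert consistency and asymptotic normality as the number $N$ of subjects grows. Both require sixth moments of the covariates. Both also require their condition (A4), that the expected Laplace log-likelihood is uniquely maximized at the truth. For an exact likelihood this would follow from identifiability. For an approximation it is the main thing to be proved.

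Laplace estimators in other mixed models are known to be biased at fixed cluster size \citep{BL95,Joe08}. \citet{Von96} gave the upper bound $N^{-1/2}+n^{-1}$ for their error in nonlinear mixed models. General conditions for valid inference from an approximate likelihood are due to \citet{Ogd17} and \citet{GHOW19}, and \citet{BST26} treat adaptive quadrature with growing clusters. For exact likelihoods, \citet{JWB22} obtained precise normal limits in generalized linear mixed models. \citet{GML26} removed the restriction on the relative growth of $N$ and $n$, for a root of the score equation in canonical random-intercept models whose smallest cluster diverges. These results do not settle the MEMoE case, where the integrand can have several modes and the estimator is a global maximizer. Indeed, \citet{Nic26} shows that without log-concavity adaptive quadrature can be inconsistent even as its order grows, and restores consistency in finite-response models by a curvature floor.

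This paper makes three contributions.

(i) We construct an estimator that is consistent, asymptotically normal and efficient without (A4), and with second moments in place of sixth moments. One theorem covers bounded, diverging and unbalanced cluster sizes. The expert and gate parameters converge at the square root of the total number of observations.

(ii) We prove that the Laplace estimator itself is consistent without (A4), again under second moments, when the cluster sizes diverge. No relation between their growth and $N$ is needed.

(iii) We find the limit law of the Laplace estimator for arbitrary $N,n\to\infty$. The rate $N^{-1/2}+n^{-1}$ is exact for every model in which the experts differ, and in every such model (A4) is false for all large $n$.

Section 2 describes the model and the two estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material after the references.

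\section{Methods}

\subsection{The Model}

Subject $i\le N$ has $n_i\ge1$ visits, with covariates $s_{ij}=(x_{ij},z_{ij})\in\mathbb R^p\times\mathbb R^q$. The sizes $n_i$ are nonrandom and may depend on $N$. Put $M=\sum_i n_i$. A subject-level variable $\xi_i$ determines an observed matrix $W_i$ with $q$ rows. Let $\varphi(\cdot\,;m,V)$ denote a normal density. Given the design $\mathcal D=\{\xi_i,s_{ij}\}$,
\[
y_{ij}=z_{ij}^\top u_i+e_{ij},\qquad u_i\sim\mathcal N(W_i\kappa,\Sigma),
\]
where all the $u_i$ and $e_{ij}$ are independent and $e_{ij}$ has density $f_\theta(\cdot\mid s_{ij})$, with
\[
f_\theta(e\mid s)=\sum_{k=1}^K\pi_k(s;\alpha)\,\varphi(e;x^\top\beta_k,\sigma_k^2),
\qquad \pi_k(s;\alpha)=\frac{\exp(\alpha_k^\top s)}{\sum_{k'}\exp(\alpha_{k'}^\top s)}.
\]
The array $(\alpha_k,\beta_k,\sigma_k^2)_{k\le K}$ is an affine function of a free parameter $\theta$, which allows normalizations such as $\alpha_K=0$. Let $\eta$ collect $\kappa$ and the free entries of $\Sigma$. Write $\Psi=(\theta,\eta)\in\Theta\subset\mathbb R^d$ and $\Lambda=\Sigma^{-1}$. A subscript $0$ marks true values.

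The model of \citet{Yue26} has $W_i=w_i^\top\otimes I_q$. We allow a general $W_i$ for the following reason. Let
\[
\mathcal V=\{b\in\mathbb R^p:\ x^\top b=z^\top v(\xi)\text{ almost surely for some function }v\}.
\]
Adding $b\in\mathcal V$ to every $\beta_k$ has the same effect as shifting the mean of $u_i$. A common intercept is the usual example. We therefore impose $\sum_k\beta_k\perp\mathcal V$ and carry these directions as columns of $W_i$, dropping redundant columns. This is only a reparametrization.

The log-likelihood is $\ell=\sum_i\ell_i$, where $\ell_i=\log L_i$ and
\[
L_i(\Psi)=\int e^{h_i(u;\Psi)}\,du,\qquad
h_i(u;\Psi)=\log\varphi(u;W_i\kappa,\Sigma)+\sum_j\log f_\theta(y_{ij}-z_{ij}^\top u\mid s_{ij}).
\]
A \emph{maximizer} of a criterion means any measurable point of $\Theta$ at which the criterion is within $1/N$ of its supremum.

\subsection{The Laplace Estimator}

Let $\gamma_k(e,s;\theta)=\pi_k(s;\alpha)\varphi(e;x^\top\beta_k,\sigma_k^2)/f_\theta(e\mid s)$ be the responsibilities. Let $\hat u_i$ be any measurable choice of global mode of $h_i(\cdot\,;\Psi)$, and put
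\begin{align*}
H_i&=\Lambda+\sum_{j,k}\gamma_k(y_{ij}-z_{ij}^\top\hat u_i,s_{ij};\theta)\,\sigma_k^{-2}z_{ij}z_{ij}^\top,\\
\ell_{\LA,i}(\Psi)&=h_i(\hat u_i;\Psi)+\tfrac q2\log(2\pi)-\tfrac12\log\det H_i.
\end{align*}
The Laplace estimator $\hat\Psi$ is a maximizer of $\ell_\LA=\sum_i\ell_{\LA,i}$. The matrix $H_i$ is the positive definite substitute for the negative Hessian that \citet{Yue26} use in their algorithm and in their consistency proof.

\subsection{The Lattice Estimator}

The function $e^{h_i}$ is a positive combination of Gaussian densities whose precisions have a known upper bound. One equally spaced grid therefore integrates all of them accurately, wherever their centres lie. Let $\sigma_-^2=\min_k\sigma_k^2$, and define
\begin{gather*}
m_{ij}=\sum_k\pi_k(s_{ij};\alpha)x_{ij}^\top\beta_k,\qquad
\tau_{ij}^2=\max_k\sigma_k^2+\tfrac14\max_{k,k'}\{x_{ij}^\top(\beta_k-\beta_{k'})\}^2,\\
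G_i=\Lambda+\sigma_-^{-2}\sum_jz_{ij}z_{ij}^\top,\qquad
\check u_i=G_i^{-1}\Big\{\Lambda W_i\kappa+\sigma_-^{-2}\sum_jz_{ij}(y_{ij}-m_{ij})\Big\},\\
\rho_i^2=\lambda_{\max}\Big\{G_i^{-1/2}\Big(\Lambda+\sigma_-^{-4}\sum_j\tau_{ij}^2z_{ij}z_{ij}^\top\Big)G_i^{-1/2}\Big\}.
\end{gather*}
For $N\ge3$, take the mesh $\Delta=\pi/\sqrt{\log N}$, the lattice $\mathcal L_i=\Delta G_i^{-1/2}\mathbb Z^q$, and the nodes
\[
\mathcal U_i=\big\{u\in\mathcal L_i:\ \|G_i^{1/2}(u-\check u_i)\|_\infty\le2\rho_i\sqrt{\log N}\big\}.
\]
The lattice estimator $\tilde\Psi$ is a maximizer of
\[
\ell_\LT(\Psi)=\sum_i\log L_{\LT,i}(\Psi),\qquad
L_{\LT,i}(\Psi)=\frac{\Delta^q}{\sqrt{\det G_i}}\sum_{u\in\mathcal U_i}e^{h_i(u;\Psi)}.
\]
There are at most $(1+4\pi^{-1}\rho_i\log N)^q$ nodes, and $1\le\rho_i\le\max_j\tau_{ij}/\sigma_-$. For bounded $x$ the count is $O(\log^qN)$, whatever $n_i$ is. For a random intercept, $\rho_i^2\le n_i^{-1}\sum_j\tau_{ij}^2/\sigma_-^2$, so the expected count is $O(\log N)$ under second moments.

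\section{Asymptotic Properties}

We write $|\cdot|$ for the Euclidean or operator norm. The first theorem uses four conditions.

\begin{itemize}
\item[(C1)] Subjects are independent and the $\xi_i$ have a common law. Given $\xi_i$, the $s_{ij}$ are i.i.d.\ from a law depending only on $\xi_i$. Moreover $\E|s|^2+\E|W|^2<\infty$, $\E W^\top W\succ0$, and $\E(zz^\top\mid\xi)\succ0$ almost surely.
\item[(C2)] $\Theta$ is compact, $\sigma_k^2>0$ and $\Sigma\succ0$ on $\Theta$, and $\Psi_0$ is an interior point.
\item[(C3)] The following hold for every measurable function $v(\xi)$.

(i) If $(\theta,\eta)\in\Theta$ and $f_\theta(\cdot\mid s)=f_{\theta_0}(\cdot-z^\top v(\xi)\mid s)$ almost surely, then $\theta=\theta_0$.

(ii) If $a^\top\partial_\theta f_{\theta_0}(\cdot\mid s)=z^\top v(\xi)\,\partial_ef_{\theta_0}(\cdot\mid s)$ almost surely, then $a=0$.
\item[(C4)] $\max_in_i/M\to0$ and $\liminf N^{-1}\#\{i:n_i\ge2\}>0$.
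\end{itemize}

Condition (C1) allows both visit-level and subject-level covariates in $x$. Condition (C4) says that no subject dominates the sample and that a positive fraction are seen at least twice. With single visits only, a random-intercept variance cannot be separated from the $\sigma_k^2$. Condition (C3) concerns the ordinary mixture of experts and involves no integral over random effects. It can be checked by arguments like those of \citet{Tei63}, \citet{JT99} and \citet{Hen00}.

\begin{proposition}\label{p:id}
Let the gate depend on $x$ only, and let $\theta$ collect the parameters left free by $\alpha_K=0$ and $\sum_k\beta_k\perp\mathcal V$. Suppose that $\Theta$ excludes the other relabellings of $\theta_0$. Then (C3) holds in each of the following cases:
\begin{itemize}
\item[(a)] $P(x^\top b=0)=0$ for all $b\ne0$, and the pairs $(\beta_{k0},\sigma_{k0}^2)$ are distinct;
\item[(b)] $\E xx^\top\succ0$, and the $\sigma_{k0}^2$ are distinct.
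\end{itemize}
\end{proposition}

Let $\Gamma$ be the diagonal matrix that multiplies $\theta$ by $\sqrt M$ and $\eta$ by $\sqrt N$. Put $S_N=\Gamma^{-1}\nabla\ell(\Psi_0)$ and $J_N=\Var(S_N\mid\mathcal D)$.

\begin{theorem}\label{t:eff}
Assume (C1)--(C4) and let $N\to\infty$.
\begin{itemize}
\item[(i)] There are constants $0<c<C$ such that $cI\preceq J_N\preceq CI$ with probability tending to one. Also $J_N^{-1/2}S_N\xrightarrow{d}\mathcal N(0,I_d)$ and, uniformly for bounded $t$,
\begin{equation}\label{e:lan}
\ell(\Psi_0+\Gamma^{-1}t)-\ell(\Psi_0)=t^\top S_N-\tfrac12t^\top J_Nt+o_p(1).
\end{equation}
\item[(ii)] $\Gamma(\tilde\Psi-\Psi_0)=J_N^{-1}S_N+o_p(1)$. In particular, $\tilde\Psi$ is consistent and
\[
J_N^{1/2}\begin{pmatrix}\sqrt M\,(\tilde\theta-\theta_0)\\ \sqrt N\,(\tilde\eta-\eta_0)\end{pmatrix}\xrightarrow{d}\mathcal N(0,I_d).
\]
\item[(iii)] $2\{\ell_\LT(\tilde\Psi)-\ell_\LT(\Psi_0)\}\xrightarrow{d}\chi_d^2$.
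\end{itemize}
Parts (ii) and (iii) also hold for $\ell$ and its maximizers.
\end{theorem}

Parts (i) and (ii) are the standard characterization of an efficient estimator \citep[Chapter 8]{vdV98}. Part (iii) gives confidence regions without a variance estimate. For a fixed size $n_i=n\ge2$, the limit of $\sqrt N(\tilde\Psi-\Psi_0)$ is $\mathcal N(0,\mathcal I_n^{-1})$, where $\mathcal I_n$ is the Fisher information of one subject. The covariance of the expert coefficients is read from this full inverse. The formula in Theorem 2 of \citet{Yue26} inverts only the $\beta_k$ block, and so leaves out the effect of estimating the other parameters.

\begin{remark}\label{r:fixed}
For fixed $n_i=n$ the visits need not be exchangeable. Let the subject designs $(W_i,s_{i1},\dots,s_{in})$ be i.i.d.\ with any law having second moments; this allows fixed visit times. Theorem \ref{t:eff} then holds under (C2), provided that $\Psi_0$ is identified in $\Theta$ by the law of one subject and that $\mathcal I_n\succ0$.
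\end{remark}

For the Laplace estimator we need the random-effect design to be uniformly nondegenerate.

\begin{itemize}
\item[(D1)] For some constants $c_0,C_0>0$, $\E(zz^\top1\{|z|\le C_0\}\mid\xi)\succeq c_0I$ almost surely.
\end{itemize}

This follows from (C1) when $z$ is independent of $\xi$, and in particular for a random intercept.

\begin{theorem}\label{t:cons}
Assume (C1)--(C4) and (D1). If $N\to\infty$ and $N^{-1}\sum_in_i^{-1}\to0$, then $\hat\Psi\xrightarrow{p}\Psi_0$.
\end{theorem}

The limit law requires one more condition.

\begin{itemize}
\item[(D2)] All $n_i$ equal $n$. For every $r$, $\E|W|^r<\infty$ and $\E(|s|^r\mid\xi)\le C_r$ almost surely.
\end{itemize}

For one visit $(e,s)$ drawn under $\Psi_0$, and $v\in\mathbb R^q$, define
\begin{align*}
l(\theta,v)&=\log f_\theta(e-z^\top v\mid s),& A(\theta,v)&=-\E\{l_{vv}(\theta,v)\mid\xi\},\\
\omega(\theta,v)&=\sum_k\gamma_k(e-z^\top v,s;\theta)\sigma_k^{-2}zz^\top,& B(\theta,v)&=\E\{\omega(\theta,v)\mid\xi\}.
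\end{align*}
Subscripts $\theta$ and $v$ on $l$ denote derivatives, and omitted arguments are $(\theta_0,0)$. Thus $A$ is the information that one visit carries about $u_i$, and $B$ is the information it would carry if its expert were known. Set
\[
D=-A^{-1}\E(l_vl_\theta^\top\mid\xi),\qquad l^*=l_\theta+D^\top l_v,\qquad
I_\theta=\E\,l^*l^{*\top},\qquad I_\kappa=\E\,W^\top\Lambda_0W.
\]
Let $(\mu_\theta,\mu_v)$ be the gradient at $(\theta_0,0)$ of $\frac12\log\{\det A(\theta,v)/\det B(\theta,v)\}$, and define
\begin{gather*}
b_\theta=I_\theta^{-1}\E(\mu_\theta+D^\top\mu_v),\qquad
b_\kappa=I_\kappa^{-1}\E\{W^\top\Lambda_0(A^{-1}\mu_v+Db_\theta)\},\\
b_\Sigma=-\E(A^{-1}-B^{-1}).
\end{gather*}
Finally, let $\zeta_i=u_i-W_i\kappa_0$.

\begin{theorem}\label{t:bias}
Assume (C1)--(C3), (D1) and (D2). Then $I_\theta\succ0$, and as $N,n\to\infty$ at arbitrary relative rates,
\begin{align*}
\hat\theta-\theta_0&=I_\theta^{-1}\frac1{Nn}\sum_{i,j}l^*_{ij}+\frac{b_\theta}n+o_p\{(Nn)^{-1/2}+n^{-1}\},\\
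\hat\kappa-\kappa_0&=I_\kappa^{-1}\frac1N\sum_iW_i^\top\Lambda_0\zeta_i+\frac{b_\kappa}n+o_p(N^{-1/2}+n^{-1}),\\
\hat\Sigma-\Sigma_0&=\frac1N\sum_i(\zeta_i\zeta_i^\top-\Sigma_0)+\frac{b_\Sigma}n+o_p(N^{-1/2}+n^{-1}).
\end{align*}
In particular, if $N/n\to a\in[0,\infty)$, then $\sqrt{Nn}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(\sqrt a\,b_\theta,I_\theta^{-1})$.
\end{theorem}

The matrix $B-A$ is the missing information of \citet{Lou82}. For $K=1$ all three biases vanish, as they should, because the Laplace approximation is then exact. When the experts differ, the bias of $\hat\Sigma$ has a definite sign.

\begin{corollary}\label{c:sharp}
In the setting of Theorem \ref{t:bias}, suppose that almost surely the pairs $(x^\top\beta_{k0},\sigma_{k0}^2)$, $k\le K$, are not all equal. Then $b_\Sigma\prec0$, and the following hold.
\begin{itemize}
\item[(a)] As $N,n\to\infty$, $\sqrt N(\hat\Sigma-\Sigma_0)$ has a centred normal limit if and only if $N/n^2\to0$. If $b_\theta\neq0$, then $\sqrt{Nn}(\hat\theta-\theta_0)$ has a centred normal limit if and only if $N/n\to0$.
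\item[(b)] There is $n_0$ such that, for every fixed $n\ge n_0$, $\Psi_0$ does not maximize $\E\ell_\LA$, and $\hat\Sigma$ is inconsistent as $N\to\infty$.
\end{itemize}
\end{corollary}

\begin{example}
The case $b_\theta\ne0$ occurs already without covariates. Let $x=z=1$, with $K\ge2$ distinct experts parametrized as in Proposition \ref{p:id}. The density proportional to $f_{\theta_0}(e)\exp\{-\epsilon(e-\E e)^2/2\}$ is again a $K$-component normal mixture. Its responsibilities are unchanged, and each precision is increased by $\epsilon$. Write it as $f_{\theta_\epsilon}(e-v_\epsilon)$. Along this curve both $A$ and $B$ increase by $\epsilon$. Also $\E l_v(\theta_\epsilon,v_\epsilon)=0$, so the tangent at $\epsilon=0$ satisfies $\dot v=D\dot\theta$. Hence $\dot\theta^\top I_\theta b_\theta=\frac12(A^{-1}-B^{-1})>0$.
\end{example}

\section{Conclusions}

Efficient likelihood inference in the MEMoE model is possible with as few as two visits per subject, and with arbitrarily many, by one explicit quadrature rule. The Laplace estimator is consistent for growing clusters, but it has a bias of order $1/n$ because its curvature matrix treats the expert labels as known.

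The results assume a correctly specified model with known $K$ and a compact parameter space. The expansion in Theorem \ref{t:bias} also assumes equal cluster sizes and moments of all orders, and Corollary \ref{c:sharp}(b) makes no claim for $n<n_0$. Like the theorems of \citet{Yue26}, ours concern global maximizers and do not show that a particular algorithm finds one.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

The constants $c,C>0$ may change from line to line. They do not depend on $N$, the $n_i$, the data or $\Psi\in\Theta$. Suprema are handled with outer probability where necessary. When one subject is considered we often drop its index.

For an array $\gamma=(\gamma_{jk})$ whose rows are probability vectors, define
\begin{align*}
Q_\gamma(u)&=(u-W\kappa)^\top\Lambda(u-W\kappa)+\sum_{j,k}\gamma_{jk}\sigma_k^{-2}(y_j-x_j^\top\beta_k-z_j^\top u)^2\\
&=\min Q_\gamma+(u-u_\gamma)^\top P_\gamma(u-u_\gamma),
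\end{align*}
where $P_\gamma=\Lambda+\sum_{j,k}\gamma_{jk}\sigma_k^{-2}z_jz_j^\top$. With $\Omega=I+\sum_jz_jz_j^\top$, condition (C2) gives
\begin{equation}\label{e:prec}
c\,\Omega\preceq P_\gamma\preceq G\preceq C\,\Omega.
\end{equation}
Expanding the product over visits gives a sum over the $K^n$ such arrays with entries in $\{0,1\}$:
\begin{equation}\label{e:mix}
e^{h(u)}=\sum_\gamma p_\gamma\,\varphi(u;u_\gamma,P_\gamma^{-1}),\qquad p_\gamma>0,\qquad\sum_\gamma p_\gamma=L.
\end{equation}

\section*{Proof of Proposition \ref{p:id}}

Distinct normal densities are linearly independent over the polynomials, as one sees by comparing their right tails. In both cases the pairs $(x^\top\beta_{k0},\sigma_{k0}^2)$ are almost surely distinct.

The identity in (C3)(i) therefore matches the components through a permutation $\varpi$, which may depend on $(\xi,s)$. In case (b), the variances determine $\varpi$. In case (a), $\varpi$ is constant on some event of positive probability. In either case $\varpi$ is constant on an event on which the values of $x$ span $\mathbb R^p$. On that event $\sigma_{\varpi k}^2=\sigma_{k0}^2$, and neither $x^\top(\beta_{\varpi k}-\beta_{k0})$ nor $x^\top(\alpha_{\varpi k}-\alpha_{k0})$ depends on $k$. Hence $\beta_{\varpi k}-\beta_{k0}=b$ for all $k$, the gates agree after relabelling, and $f_\theta(\cdot\mid s)=f_{\theta_0}(\cdot-x^\top b\mid s)$ for every $s$. Comparing means gives $b\in\mathcal V$. The normalization gives $b\perp\mathcal V$. So $b=0$, and $\theta$ is a relabelling of $\theta_0$, hence equal to it.

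In (C3)(ii), let a dot denote the derivative in direction $a$. Linear independence gives $\dot\sigma_k^2=0$, $x^\top\dot\beta_k=-z^\top v(\xi)$ and $\dot\pi_k=0$ almost surely. Thus the $\dot\beta_k$ are equal and lie in $\mathcal V$, and the $\dot\alpha_k$ are equal. The normalizations force $a=0$. \qed

\section*{Proof of Theorem \ref{t:eff}}

We use three propositions. The first shows that the lattice criterion never overshoots appreciably, and that it is accurate at the parameter generating the data. Its first step is the classical Poisson-summation analysis of the trapezoidal rule \citep{TW14}.

\begin{proposition}\label{p:lat}
For all data and all $\Psi\in\Theta$, $\ell_\LT(\Psi)\le\ell(\Psi)+C/N$. For each $\epsilon>0$,
\[
\sup_{\Psi\in\Theta}\sup_{\mathcal D}P_\Psi\big\{|\ell_\LT(\Psi)-\ell(\Psi)|>\epsilon\mid\mathcal D\big\}\to0.
\]
\end{proposition}

\begin{proof}
For a function $F$ on $\mathbb R^q$, write $T(F)=\Delta^q(\det G)^{-1/2}\sum_{u\in\mathcal L}F(u)$. If $0\prec P\preceq G$, Poisson summation gives, for every centre $m$,
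\begin{equation}\label{e:poisson}
\big|T\{\varphi(\cdot\,;m,P^{-1})\}-1\big|
\le\sum_{k\in\mathbb Z^q\setminus\{0\}}e^{-2\pi^2k^\top G^{1/2}P^{-1}G^{1/2}k/\Delta^2}
\le\sum_{k\ne0}N^{-2|k|^2}\le CN^{-2}.
\end{equation}
By \eqref{e:prec} and \eqref{e:mix}, $|T(e^h)/L-1|\le CN^{-2}$. Since $L_\LT\le T(e^h)$, the first claim follows.

Condition on $\mathcal D$ and put $Y=\{T(e^h)-L_\LT\}/L\ge0$. The lattice does not depend on the responses. Integrating over them gives
\[
\E_\Psi Y=T\big\{u\mapsto\varphi(u;W\kappa,\Sigma)\,P_\Psi(u\notin\mathcal U\mid u_i=u)\big\}.
\]
Hoeffding's lemma, applied to the component means, shows that $\E_\Psi e^{t(e_j-m_j)}\le e^{t^2\tau_j^2/2}$. Given $u_i=u$,
\[
G^{1/2}(\check u-u)=G^{-1/2}\Big\{-\Lambda(u-W\kappa)+\sigma_-^{-2}\sum_jz_j(e_j-m_j)\Big\}.
\]
Completing the square and using the definition of $\rho$, we get for every $b\in\mathbb R^q$
\[
\varphi(u;W\kappa,\Sigma)\,\E_\Psi\big\{e^{b^\top G^{1/2}(\check u-u)}\mid u_i=u\big\}
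\le e^{\rho^2|b|^2/2}\,\varphi(u;W\kappa-G^{-1/2}b,\Sigma).
\]
Apply Chernoff's bound with $b$ along each signed coordinate axis and $|b|=2\sqrt{\log N}/\rho$. Then \eqref{e:poisson} with $P=\Lambda$ gives $\E_\Psi Y\le2q(1+CN^{-2})N^{-2}$. Finally,
\[
\prod_iL_{\LT,i}/L_i\ge1-C/N-\sum_iY_i,
\]
and Markov's inequality completes the proof.
\end{proof}

The second proposition separates $\Psi_0$ from the rest of $\Theta$ at the two correct scales. Retaining only a convenient part of the data is in the spirit of \citet{Jia13}. Step 2 is a cumulant version of the idea behind the lemma of \citet{Kot67}.

\begin{proposition}\label{p:aff}
Under (C1)--(C4), with probability tending to one the design satisfies
\begin{equation}\label{e:aff}
\E\big[e^{\{\ell(\Psi)-\ell(\Psi_0)\}/2}\mid\mathcal D\big]\le\exp\{-c|\Gamma(\Psi-\Psi_0)|^2\}\qquad\text{for all }\Psi\in\Theta.
\end{equation}
\end{proposition}

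\begin{proof}
The left side is the Hellinger affinity $\varrho$ of the two laws of the responses. Affinity is multiplicative over independent observations, and it does not decrease on passing to a statistic. Two laws with densities $p,p'$, characteristic functions $\chi,\chi'$ and affinity $\varrho'$ satisfy $|\chi(t)-\chi'(t)|^2\le\|p-p'\|_1^2\le8(1-\varrho')$. Hence
\begin{equation}\label{e:cf}
-8\log\varrho'\ge|\chi(t)-\chi'(t)|^2\qquad\text{for every }t.
\end{equation}

Consider the compact set of pairs $(r,a)$ with $r\ge0$, $|a|=1$ and $\Psi_0+ra\in\Theta$. For a smooth function $F$ of $\Psi$, write $\delta F=\{F(\Psi_0+ra)-F(\Psi_0)\}/r$, read as $a^\top\nabla F(\Psi_0)$ when $r=0$. This is continuous in $(r,a)$. Let $\cum_m(s)$ be the $m$th cumulant of $f_\theta(\cdot\mid s)$. We claim that
\begin{equation}\label{e:cum}
\delta\cum_1(s)=z^\top v(\xi)\ \text{ and }\ \delta\cum_m(s)=0\ (m\ge2)\ \text{ a.s.}\quad\Longrightarrow\quad\delta\theta=0.
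\end{equation}
Indeed, the characteristic function $\psi_\theta$ of $f_\theta(\cdot\mid s)$ is entire. For $r>0$, the hypothesis gives $\psi_\theta(t)=\psi_{\theta_0}(t)e^{\mathrm irtz^\top v}$, and (C3)(i) applies. For $r=0$, it gives $\delta\psi(t)=\mathrm itz^\top v\,\psi_{\theta_0}(t)$, and (C3)(ii) applies after Fourier inversion.

\emph{Step 1: pairs of visits.} Let $\chi$ be the characteristic function of $(y_1,y_2)$ given the design. We show that $\delta\chi$ is not almost surely the zero function. If it were, $\delta$ would annihilate all joint cumulants. The covariance would give $z_1^\top(\delta\Sigma)z_2=0$ almost surely. Squaring and taking the expectation given $\xi$ yields $\tr\{(\delta\Sigma\,\E(zz^\top\mid\xi))^2\}=0$, so $\delta\Sigma=0$. The cumulants of $y_1$ then give the hypothesis of \eqref{e:cum} with $v=-W\delta\kappa$. Thus $\delta\theta=0$. It follows that $z^\top W\delta\kappa=0$ almost surely, and $\delta\kappa=0$ by (C1). This contradicts $\delta\Psi=a\ne0$.

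\emph{Step 2: contrasts.} For a block of $2q+1$ visits, project the responses onto the space $\mathcal K=\{t:\sum_jt_jz_j=0\}$. The projection does not involve $u_i$, so its characteristic function $\chi$ depends only on $\theta$. In this step define $(r,a)$ and $\delta$ using $\theta$ alone. We show again that $\delta\chi$ is not almost surely the zero function. If it were, then almost surely
\begin{equation}\label{e:contrast}
\sum_{j=1}^{2q+1}t_j^m\,\delta\cum_m(s_j)=0\qquad(t\in\mathcal K,\ m\ge1).
\end{equation}
Given $\xi$, with positive probability both $z_2,\dots,z_{q+1}$ and $z_{q+2},\dots,z_{2q+1}$ are bases. By Fubini's theorem we can fix such values of $s_2,\dots,s_{2q+1}$ for which \eqref{e:contrast} holds for almost every $s_1$. Let $t',t''\in\mathcal K$ have first coordinate $1$, and otherwise be supported on the first and second basis respectively.

Put $t=t'+\epsilon t''$ in \eqref{e:contrast}. For $m\ge2$ the coefficient of $\epsilon$ is $m\,\delta\cum_m(s_1)$, which must vanish. For $m=1$, the choice $t=t'$ shows that $\delta\cum_1(s_1)$ is linear in $z_1$. Its coefficient is the measurable function $v(\xi)=\E(zz^\top\mid\xi)^{-1}\E(z\,\delta\cum_1\mid\xi)$. Now \eqref{e:cum} contradicts $|a|=1$.

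\emph{Step 3: uniformity.} In either step, for each $(r,a)$ there is a nonrandom rational $t$ with $P\{\delta\chi(t)\ne0\}>0$. By continuity, $(r,a)$ has a neighbourhood $U$ such that $Y_U=\min\{1,\inf_U|\delta\chi(t)|^2\}$ has positive mean. Finitely many such neighbourhoods cover the compact set.

Take one pair from each subject with $n_i\ge2$. Let $T_1$ be the minimum, over the cover, of the sum of $Y_U$ over these pairs. By (C4), $T_1\ge cN$ with probability tending to one. Separately, split each subject into $\lfloor n_i/(2q+1)\rfloor$ blocks, and define $T_2$ in the same way from the blocks. Each of these sums has variance at most $\sum_in_i^2=o(M^2)$. Hence $T_2\ge c\sum_i\lfloor n_i/(2q+1)\rfloor-o_p(M)$, and $T_1+T_2\ge cM$ with probability tending to one.

Given $\mathcal D$, the pairs are independent, and so are the projected blocks. Applying \eqref{e:cf} to each family gives
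\[
-8\log\varrho\ge\max\{T_1|\Psi-\Psi_0|^2,\ T_2|\theta-\theta_0|^2\}
\ge\tfrac12(T_1+T_2)|\theta-\theta_0|^2+\tfrac12T_1|\eta-\eta_0|^2.\qedhere
\]
\end{proof}

Write $\Psi_t=\Psi_0+\Gamma^{-1}t$ and $Z(t)=\exp\{\ell(\Psi_t)-\ell(\Psi_0)\}$. The next proof transfers regularity from the complete data, as in \citet{LY88}, and bounds the tails of $Z$ by the method of \citet[Section I.5]{IH81}.

\begin{proposition}\label{p:lan}
Under (C1)--(C4), Theorem \ref{t:eff}(i) holds, and for some $c>0$,
\begin{equation}\label{e:tail}
\sup_{t:\,\Psi_t\in\Theta}\{\log Z(t)+c|t|^2\}=O_p(1).
\end{equation}
\end{proposition}

\begin{proof}
Let $a_i^2=M^{-1}\sum_j(1+|s_{ij}|^2)+N^{-1}(1+|W_i|^2)$. The averages $n_i^{-1}\sum_j(1+|s_{ij}|^2)$ are independent and uniformly integrable, and their weights $n_i/M$ tend to zero uniformly. The same is true of the terms in $W_i$. Truncation therefore shows that $\sum_ia_i^2$ converges in probability to a constant and that $\max_ia_i\xrightarrow p0$. It suffices to argue along an arbitrary nonrandom sequence of designs satisfying \eqref{e:aff}, $\sum_ia_i^2\le C$ and $\max_ia_i\to0$.

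\emph{Derivative bounds.} Take derivatives with respect to $t$. Let $\Psi_t$ lie in a small compact neighbourhood of $\Theta$, and let $\|\cdot\|_m$ be the $L^m$ norm under $\Psi_t$. Let $\ell_i^c$ be the log-likelihood when $u_i$ and the expert labels are also observed. Its gradient is a sum of independent centred terms. Their norms are at most $C_mM^{-1/2}(1+|s_{ij}|)$ for the visits and $C_mN^{-1/2}(1+|W_i|)$ for the random effect. The terms of its Hessian are bounded by constant multiples of the squares of these quantities. The Marcinkiewicz--Zygmund and Minkowski inequalities give $\|\nabla\ell_i^c\|_m\le C_ma_i$ and $\|\nabla^2\ell_i^c\|_2\le Ca_i^2$. Since
\[
\nabla\ell_i=\E(\nabla\ell_i^c\mid y_i),\qquad\nabla^2\ell_i=\E(\nabla^2\ell_i^c\mid y_i)+\Var(\nabla\ell_i^c\mid y_i),
\]
we obtain, for $m\ge2$,
\begin{equation}\label{e:der}
\|\nabla\ell_i\|_m\le C_ma_i,\qquad\|\nabla^2\ell_i\|_2\le Ca_i^2,\qquad\|\nabla\ell\|_m\le C_m.
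\end{equation}
In particular $J_N\preceq CI$.

\emph{Pointwise expansion.} By \eqref{e:der}, the Hessian of $\sqrt{L_i}$ has norm at most $Ca_i^2$ in $L^2(dy_i)$. Fix $t$, and let $S_{Ni}$ be the contribution of subject $i$ to $S_N$. Under $\Psi_0$,
\[
X_i:=\sqrt{L_i(\Psi_t)/L_i(\Psi_0)}-1=\tfrac12t^\top S_{Ni}+r_i,\qquad
\sum_i\big(\E r_i^2+\E|S_{Ni}|^4\big)\le C\sum_ia_i^4\to0.
\]
Since $2\E X_i=-\E X_i^2$, it follows that $\max_i|X_i|=o_p(1)$ and
\[
\sum_iX_i=\tfrac12t^\top S_N-\tfrac18t^\top J_Nt+o_p(1),\qquad\sum_iX_i^2=\tfrac14t^\top J_Nt+o_p(1).
\]
Expanding $\log Z(t)=2\sum_i\log(1+X_i)$ proves \eqref{e:lan} for fixed $t$.

Along any subsequence with $J_N\to J$, Lyapunov's theorem gives $S_N\xrightarrow d\mathcal N(0,J)$. The variables $Z(t)^{1/2}$ are uniformly integrable because $\E Z(t)=1$. Thus $\E Z(t)^{1/2}\to\exp(-t^\top Jt/8)$, and \eqref{e:aff} forces $J\succeq8cI$. This proves the claims about $J_N$ and $S_N$.

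\emph{Uniformity and tails.} Put $m=d+2$ and $F=Z^{1/m}$. A change of measure and \eqref{e:der} give $\E_{\Psi_0}|\nabla F(t)|^m=m^{-m}\|\nabla\ell\|_m^m\le C$. Let $\mathcal B$ be a ball of radius $\delta\le1$ whose centre $t$ has $\Psi_t\in\Theta$. For large $N$, Morrey's inequality gives
\[
\E\big(\osc_{\mathcal B}F\big)^m\le C\delta^{m-d}\int_{\mathcal B}\E|\nabla F|^m\le C\delta^{d+2}.
\]
A bounded set is covered by $O(\delta^{-d})$ such balls. Hence $F$ is asymptotically equicontinuous, and \eqref{e:lan} is uniform on bounded sets.

Now cover $\{t:k\le|t|<k+1,\ \Psi_t\in\Theta\}$ by $C(k+1)^d\delta^{-d}$ balls centred in that set. Use \eqref{e:aff} at the centres and the oscillation bound on the balls. The probability that $Z>\delta$ somewhere in the set is at most
\[
C(k+1)^d\delta^{-d}\big(\delta^{-1/2}e^{-ck^2}+\delta^{d+1}\big).
\]
For $\delta=e^{-ck^2/(d+2)}$ this is at most $C(k+1)^d\delta$, which is summable in $k$. Together with \eqref{e:lan}, this proves \eqref{e:tail}.
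\end{proof}

\begin{proof}[Proof of Theorem \ref{t:eff}(ii) and (iii)]
We continue along the designs used above. Let $\mathcal Q(t)=t^\top S_N-\frac12t^\top J_Nt$. Its maximum is $\mathcal Q^*=\frac12S_N^\top J_N^{-1}S_N$, attained at $J_N^{-1}S_N=O_p(1)$.

For fixed $t$, part (i) and Le Cam's first lemma show that the laws under $\Psi_0$ and $\Psi_t$ are mutually contiguous. Proposition \ref{p:lat} therefore gives $\ell_\LT(\Psi_t)=\ell(\Psi_t)+o_p(1)$ under $\Psi_0$. Put $\tilde t=\Gamma(\tilde\Psi-\Psi_0)$. For every finite $\mathcal T\subset\mathbb R^d$,
\[
\log Z(\tilde t)+C/N\ \ge\ \ell_\LT(\tilde\Psi)-\ell(\Psi_0)\ \ge\ \max_{t\in\mathcal T}\mathcal Q(t)-o_p(1).
\]
Taking $\mathcal T=\{0\}$ and using \eqref{e:tail} gives $\tilde t=O_p(1)$. The left side is then $\mathcal Q(\tilde t)+o_p(1)$. Taking $\mathcal T$ to be an arbitrarily fine net of an arbitrarily large ball shows that both $\mathcal Q(\tilde t)$ and the middle term equal $\mathcal Q^*+o_p(1)$. Since $J_N\succeq cI$, this gives (ii). Since $\ell_\LT(\Psi_0)=\ell(\Psi_0)+o_p(1)$, it also gives (iii). The same argument applies with $\ell$ in place of $\ell_\LT$.
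\end{proof}

For Remark \ref{r:fixed}, omit Step 2 of Proposition \ref{p:aff} and use the whole response vector in Step 1. Its conclusion follows from identifiability when $r>0$, and from $\mathcal I_n\succ0$ when $r=0$. Since $M=nN$, Step 3 gives \eqref{e:aff}. The rest of the proof is unchanged.

\section*{Proof of Theorem \ref{t:cons}}

The starting point is that the Laplace criterion is a lower bound for the likelihood. This comes from integrating the EM minorant \citep{DLR77}. Let
\[
R_i^2=1+|u_i|^2+|W_i|^2+\sum_j(1+e_{ij}^2+|s_{ij}|^2),\qquad\text{so that}\qquad\E R_i^2\le Cn_i.
\]

\begin{lemma}\label{l:gap}
For all $\Psi\in\Theta$ and every global mode $\hat u_i$,
\[
0\le\ell_i-\ell_{\LA,i}\le C+q\log R_i,\qquad(\hat u_i-u_i)^\top\Omega_i(\hat u_i-u_i)\le CR_i^2,\qquad|\ell_{\LA,i}|\le CR_i^2.
\]
\end{lemma}

\begin{proof}
For every array $\gamma$ we have $\min Q_\gamma\ge0$ and $Q_\gamma(u_i)\le CR^2$. By \eqref{e:prec},
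\begin{equation}\label{e:centre}
(u_\gamma-u_i)^\top\Omega(u_\gamma-u_i)\le CR^2.
\end{equation}
Take $\gamma$ to be the responsibilities at $\hat u$, so that $P_\gamma=H$. Jensen's inequality gives
\[
0\ge h(u)-h(\hat u)\ge-\tfrac12\{Q_\gamma(u)-Q_\gamma(\hat u)\}.
\]
Thus $\hat u$ minimizes $Q_\gamma$, and \eqref{e:centre} gives the second claim. It also follows that $h(u)\ge h(\hat u)-\frac12(u-\hat u)^\top H(u-\hat u)$. Integration gives $\ell_i\ge\ell_{\LA,i}$.

By \eqref{e:prec}, \eqref{e:centre} and Markov's inequality, each normal density in \eqref{e:mix} gives mass at least $1/2$ to the ellipsoid $\{u:(u-u_i)^\top\Omega(u-u_i)\le CR^2\}$, for a suitable $C$. Hence $L\le Ce^{h(\hat u)}R^q(\det\Omega)^{-1/2}$, which gives the upper bound on the gap. The last claim follows from $-CR^2\le h(u_i)\le h(\hat u)\le CR^2$ and $|\log\det H|\le CR^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cons}]
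Let $\bar n=M/N$, which tends to infinity by Jensen's inequality. By Lemma \ref{l:gap},
\[
\ell(\hat\Psi)\ge\ell_\LA(\hat\Psi)\ge\ell_\LA(\Psi_0)-1\ge\ell(\Psi_0)-O_p\{N\log(2\bar n)\}.
\]
Then \eqref{e:tail} gives $|\hat\theta-\theta_0|^2=O_p\{\log(2\bar n)/\bar n\}=o_p(1)$.

To treat $\eta$, consider one subject with $n$ visits. Let a bar denote the average over visits, and put $g(\eta,v)=\log\varphi(u_i+v;W\kappa,\Sigma)$ and $\hat v=\hat u-u_i$. Then
\[
h(u_i+v)=n\bar l(\theta,v)+g(\eta,v),\qquad H=n\bar\omega(\theta,\hat v)+\Lambda.
\]
For small $\delta>0$, take suprema over all modes and all $\Psi\in\Theta$ with $|\theta-\theta_0|\le\delta$, and define
\[
V=\sup|\hat v|,\qquad U=\sup\big|\ell_{\LA,i}(\theta,\eta)-\ell_{\LA,i}(\theta,\eta_0)-g(\eta,0)+g(\eta_0,0)\big|.
\]

We first show that $V^2$ is uniformly integrable over $n$ and $\delta$. Let $X_j=1+e_j^2+|s_j|^2$ and $Y_j=n/\lambda_{\min}(\Omega-z_jz_j^\top)$. Lemma \ref{l:gap} gives
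\[
V^2\le C(1+|u_i|^2+|W|^2)+Cn^{-1}\sum_jX_jY_j.
\]
We have $Y_j\le n$. By (D1) and Hoeffding's inequality, $P(Y_j>C\mid\xi)\le Ce^{-cn}$. Thus $\E(Y_j^2\mid\xi)\le C$. Since $X_j$ and $Y_j$ are independent given $\xi$,
\[
\E(X_jY_j1\{X_jY_j>T^2\})\le C\,\E(X_j1\{X_j>T\})+C/T.
\]
This proves uniform integrability, and in particular $V$ is tight.

Given $\xi$, the uniform law of large numbers shows that $\bar l$ and $\bar\omega$ converge on compact sets to the continuous functions $\lambda(\theta,v)=\E\{l(\theta,v)\mid\xi\}$ and $B(\theta,v)$. Their envelopes are multiples of $X_j$. A density differs from each of its nonzero translates, so (C1) implies that $\lambda(\theta_0,\cdot)$ is uniquely maximized at $0$. It follows that $V\to0$ and $\sup|H/n-B|\to0$ in probability as $n\to\infty$ and $\delta\to0$.

The difference between the maxima of $h$ at $(\theta,\eta)$ and at $(\theta,\eta_0)$ lies between the values of $g(\eta,\cdot)-g(\eta_0,\cdot)$ at the two modes. Therefore
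\[
U\le CV(1+|u_i|+|W|+V)+\tfrac12\sup\Big|\log\frac{\det H(\theta,\eta)}{\det H(\theta,\eta_0)}\Big|.
\]
The last term is bounded by \eqref{e:prec}, and it tends to zero in probability because $B\succ0$. Hence $\E U$ is bounded, and it tends to zero as $n\to\infty$ and $\delta\to0$.

Choose $\delta=\delta_N\to0$ with $P(|\hat\theta-\theta_0|>\delta_N)\to0$. For each $n_1$, the fraction of subjects with $n_i\le n_1$ tends to zero. Thus $N^{-1}\sum_iU_i=o_p(1)$. Comparing $\hat\Psi$ with $(\hat\theta,\eta_0)$, which lies in $\Theta$ with probability tending to one, gives
\[
N^{-1}\sum_i\{g_i(\hat\eta,0)-g_i(\eta_0,0)\}\ge-o_p(1).
\]
As a function of $\eta$, this average converges uniformly to minus the mean Kullback--Leibler divergence between $\mathcal N(W\kappa_0,\Sigma_0)$ and $\mathcal N(W\kappa,\Sigma)$. The limit is continuous and vanishes only at $\eta_0$. Hence $\hat\eta\xrightarrow p\eta_0$.
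\end{proof}

\section*{Proof of Theorem \ref{t:bias}}

We keep the notation $g$ and $\lambda$, and use $(\kappa,\Lambda)$ as coordinates for $\eta$. Let $\mu^A$ and $\mu^B$ be the gradients of $\frac12\log\det A(\theta,v)$ and $\frac12\log\det B(\theta,v)$ at $(\theta_0,0)$, so that $\mu=\mu^A-\mu^B$.

The Laplace criterion can jump when the global mode switches. We therefore expand it on an event $E$ that excludes this. Write $Y=O_*(a_n)$ if $\|1_EY\|_{L^r}\le C_ra_n$ for every $r$. The expansion of the profile score below is of the kind used for panel data by \citet{HN04} and \citet{AB09}.

\begin{lemma}\label{l:exp}
There are $\delta>0$ and an event $E$ determined by subject $i$, with $P(E^c)=O(n^{-r})$ for every $r$, such that the following hold for large $n$. On $E$ and for $|\Psi-\Psi_0|\le\delta$,
\[
\ell_{\LA,i}(\Psi)=\tfrac q2\log(2\pi/n)+nF_0(\theta)+F_1(\Psi)+n^{-1}F_2(\Psi)+n^{-2}F_3(\Psi).
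\]
Here, with all terms evaluated at a smooth local maximizer $\tilde v(\theta)$ of $\bar l(\theta,\cdot)$, and with $\bar A=-\bar l_{vv}$,
\begin{gather*}
F_0=\bar l,\qquad F_1=g-\tfrac12\log\det\bar\omega,\\
F_2=\tfrac12g_v^\top\bar A^{-1}g_v-\tfrac12\tr(\bar\omega^{-1}\Lambda)-\tfrac12(\partial_v\log\det\bar\omega)^\top\bar A^{-1}g_v.
\end{gather*}
On this ball, the $C^3$ norms of $\tilde v,F_0,F_1,F_2$ and the $C^2$ norm of $F_3$ are $O_*(1)$.

Moreover, there is a function $X=(X_\theta,X_v)$ of $(\xi,(s_j,e_j)_j)$, bounded in every $L^r$ and with $\E(X\mid\xi)=\mu^A$, such that
\begin{align}
\tilde v(\theta_0)&=A^{-1}(\bar l_v+X_v/n)+O_*(n^{-3/2}),\label{e:v}\\
\partial_\theta\tilde v(\theta_0)&=D+O_*(n^{-1/2}),\label{e:dv}\\
\nabla F_0(\theta_0)&=\bar l^*+(X_\theta+D^\top X_v)/n+O_*(n^{-3/2}),\label{e:F0}\\
\nabla^2F_0(\theta_0)&=-\E(l^*l^{*\top}\mid\xi)+O_*(n^{-1/2}).\label{e:F00}
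\end{align}
\end{lemma}

\begin{proof}
\emph{The event $E$.} By (D1) and (D2), for a suitable constant $C$ the inequalities
\[
R_i^2\le Cn,\qquad\Omega\succeq c_0nI/2,\qquad|u_i|+|W|\le n^{1/4}
\]
fail with probability $O(n^{-r})$ for every $r$. When they hold, Lemma \ref{l:gap} puts every $\hat v$ inside a ball $\{|v|\le R_0\}$ of nonrandom radius.

On the product of this ball and a small ball about $\theta_0$, each derivative of $l$ and $\omega$ is bounded by a polynomial in $|e|+|s|$. By (D2), each derivative of $\lambda$ and $B$ is bounded uniformly in $\xi$. The Marcinkiewicz--Zygmund inequality given $\xi$, with the Sobolev embedding $W^{7,r}\subset C^6$ for large $r$, shows that
\[
\|\bar l-\lambda\|_{C^6}+\|\bar\omega-B\|_{C^6}
\]
has every $L^r$ norm of order $n^{-1/2}$. Let $E$ be the event that this quantity is at most $n^{-1/4}$ and the three inequalities above hold.

\emph{Uniqueness of the mode.} Let $f$ be a density with mean $m$ and variance $\varsigma^2$, and let $f_a=f(\cdot-a)$. Apply the Cauchy--Schwarz inequality to $a=\int(e-m-a/2)(f_a-f)\,de$. This gives
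\[
\mathrm{KL}(f,f_a)\ge\int(\sqrt f-\sqrt{f_a})^2\ge a^2/(4\varsigma^2+a^2).
\]
Use this with $a=z^\top v$ and $\varsigma^2\le C(1+|s|^2)$. By (D1) and (D2), $\E(zz^\top1\{|s|\le C\}\mid\xi)\succeq c_0I/2$ for large $C$. Therefore
\[
\lambda(\theta_0,v)\le\lambda(\theta_0,0)-c|v|^2\quad(|v|\le R_0),\qquad A\succeq2cI.
\]
By the uniform derivative bounds, there are nonrandom $\delta,\delta_1>0$ such that, for $|\theta-\theta_0|\le\delta$,
\[
-\lambda_{vv}(\theta,v)\succeq cI\quad(|v|\le\delta_1),\qquad
\lambda(\theta,v)\le\lambda(\theta,0)-c\delta_1^2/8\quad(\delta_1/2\le|v|\le R_0).
\]
On $E$ and for $0\le\epsilon\le1/n$, the function $\bar l+\epsilon g$ is within $O(n^{-1/4})$ of $\lambda$ in $C^2$. It therefore has a unique maximizer $v(\epsilon,\Psi)$ in $\{|v|\le R_0\}$, which is interior and uniformly nondegenerate. In particular $v(1/n,\Psi)=\hat v$. Put $\tilde v(\theta)=v(0,\Psi)$.

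\emph{Expansion in $1/n$.} Define
\[
F(\epsilon,\Psi)=\Big[\bar l+\epsilon g-\frac\epsilon2\log\det(\bar\omega+\epsilon\Lambda)\Big]_{v=v(\epsilon,\Psi)},
\]
so that $\ell_{\LA,i}=\frac q2\log(2\pi/n)+nF(1/n,\Psi)$. On $E$ we have $\bar\omega\succeq cI$. By the implicit function theorem, the $C^5$ norms of $v$ and $F$ are bounded by a polynomial in $|u_i|+|W|$, and $\partial_\epsilon v=\bar A^{-1}g_v$ at $\epsilon=0$. Taylor's formula in $\epsilon$, with integral remainder of order three, gives the stated expansion and bounds.

\emph{Expansion at $\theta_0$.} We have $\E(l_v\mid\xi)=0$ and $\Var(l_v\mid\xi)=A$. Strong concavity gives $|\tilde v|\le C|\bar l_v|=O_*(n^{-1/2})$. The equation $\bar l_v(\theta_0,\tilde v)=0$ then gives $\tilde v=A^{-1}\bar l_v+O_*(n^{-1})$. Let $\partial$ be the derivative in any one coordinate of $(\theta,v)$. Taylor's formula gives
\begin{equation}\label{e:taylor}
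\partial\bar l(\theta_0,\tilde v)=\partial\bar l+(\partial\lambda_v)^\top\tilde v+X_\partial/n+O_*(n^{-3/2}),
\end{equation}
where
\[
X_\partial=n(\partial\bar l_v-\partial\lambda_v)^\top A^{-1}\bar l_v+\frac n2\,\bar l_v^\top A^{-1}(\partial\lambda_{vv})A^{-1}\bar l_v.
\]
Integration by parts in $e$ gives $\E(l_v\,\partial l_v^\top\mid\xi)=-\partial\lambda_{vv}$. Hence
\[
\E(X_\partial\mid\xi)=-\tfrac12\tr(A^{-1}\partial\lambda_{vv})=\tfrac12\,\partial\log\det A.
\]
The $v$-coordinates of \eqref{e:taylor} give \eqref{e:v}. The information identity gives $\lambda_{v\theta}=AD$, so the $\theta$-coordinates give \eqref{e:F0}. Finally, $\partial_\theta\tilde v=\bar A^{-1}\bar l_{v\theta}$ and $\nabla^2F_0=\bar l_{\theta\theta}+\bar l_{\theta v}\partial_\theta\tilde v$, both evaluated at $\tilde v$. These give \eqref{e:dv} and \eqref{e:F00}, because $\lambda_{\theta\theta}+D^\top AD=-\E(l^*l^{*\top}\mid\xi)$.
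\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bias}]
If $a^\top l^*=0$ almost surely, then $a^\top\partial_\theta f_{\theta_0}=z^\top Da\,\partial_ef_{\theta_0}$, and (C3)(ii) gives $a=0$. Thus $I_\theta\succ0$. Condition (C4) holds automatically, so $\hat\Psi\xrightarrow p\Psi_0$ by Theorem \ref{t:cons}.

Let $\ell^\circ=\sum_i1_{E_i}\ell_{\LA,i}$. By Lemmas \ref{l:gap} and \ref{l:exp},
\begin{equation}\label{e:bad}
\E\big(1_{E_i^c}\sup_\Theta|\ell_{\LA,i}|\big)=O(n^{-5}).
\end{equation}
So $\hat\Psi$ maximizes $\ell^\circ$ to within $O_p(N^{-1}+Nn^{-5})$. In the explicit averages below the indicators can be removed, at a cost smaller than any power of $1/n$.

We use the following fact twice. Let $\hat w\xrightarrow pw_0$ maximize a random function $\Phi$ to within $\varepsilon$ on a fixed neighbourhood of $w_0$. Suppose that $\nu=\nabla\Phi(w_0)=o_p(1)$, and that $-\nabla^2\Phi=J+o_p(1)$ uniformly on every shrinking neighbourhood, where $J\succ0$. Comparing $\hat w$ with $w_0+J^{-1}\nu$ gives $c|\hat w-w_0-J^{-1}\nu|^2\le\varepsilon+o_p(|\hat w-w_0|^2+|\nu|^2)$. Hence
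\begin{equation}\label{e:argmax}
\hat w-w_0=J^{-1}\nu+o_p(|\nu|)+O_p(\sqrt\varepsilon).
\end{equation}

\emph{The parameter $\theta$.} Take $\Phi(\theta)=\ell^\circ(\theta,\hat\eta)/(Nn)$. By \eqref{e:F00} and the derivative bounds, $J=I_\theta$. By \eqref{e:v} and \eqref{e:dv},
\[
\partial_\theta F_1(\theta_0,\hat\eta)=-D^\top\Lambda_0\zeta-(\mu_\theta^B+D^\top\mu_v^B)+O_*(n^{-1/2})+O_*(1)|\hat\eta-\eta_0|.
\]
The vector $\zeta$ is centred and independent of $(\xi,(s_j,e_j)_j)$. With \eqref{e:F0} and Chebyshev's inequality, this gives
\[
\nu=\frac1{Nn}\sum_{i,j}l_{ij}^*+\frac1n\E(\mu_\theta+D^\top\mu_v)+o_p(n^{-1}).
\]
Here $\sqrt\varepsilon=O_p(N^{-1}n^{-1/2}+n^{-3})$, so \eqref{e:argmax} proves the first expansion. The variables $n^{-1/2}\sum_jl_{ij}^*$ are i.i.d.\ and centred, with covariance $I_\theta$ and bounded fourth moments. Lyapunov's theorem gives the normal limit.

\emph{The parameter $\eta$.} Put $r_N=N^{-1/2}+n^{-1}$, so that $\hat\theta-\theta_0=b_\theta/n+o_p(r_N)$. By \eqref{e:v} and \eqref{e:dv},
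\begin{equation}\label{e:vhat}
\tilde v_i(\hat\theta)=A_i^{-1}\bar l_{v,i}+n^{-1}(A_i^{-1}X_{v,i}+D_ib_\theta)+\varepsilon_i,\qquad
N^{-1}\sum_i1_{E_i}|\varepsilon_i|^2=o_p(r_N^2).
\end{equation}
Take $\Phi(\eta)=\ell^\circ(\hat\theta,\eta)/N$. Then $J$ is the information of the model $u_i\sim\mathcal N(W_i\kappa,\Lambda^{-1})$. It is block diagonal, with blocks $I_\kappa$ and $Y\mapsto\frac12\Sigma_0Y\Sigma_0$ on symmetric matrices. At $\eta_0$,
\[
\partial_\kappa F_1=W^\top\Lambda_0(\zeta+\tilde v),\qquad
\partial_\Lambda F_1=\tfrac12\{\Sigma_0-(\zeta+\tilde v)(\zeta+\tilde v)^\top\}.
\]
By \eqref{e:vhat}, the averages over subjects of $W^\top\Lambda_0\tilde v$, $\zeta\tilde v^\top$ and $\tilde v\tilde v^\top$ at $\hat\theta$ equal, up to $o_p(r_N)$,
\[
n^{-1}\E\{W^\top\Lambda_0(A^{-1}\mu_v^A+Db_\theta)\},\qquad0,\qquad n^{-1}\E A^{-1},
\]
respectively. The average of $\partial_\eta F_2(\hat\theta,\eta_0)$ converges in probability to the expected gradient at $\eta_0$ of
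\[
\tfrac12(u_i-W\kappa)^\top\Lambda A^{-1}\Lambda(u_i-W\kappa)-\tfrac12\tr(B^{-1}\Lambda)+(\mu_v^B)^\top A^{-1}\Lambda(u_i-W\kappa).
\]
That expected gradient is $-\E(W^\top\Lambda_0A^{-1}\mu_v^B)$ in $\kappa$ and $\E(A^{-1}-\frac12B^{-1})$ in $\Lambda$. Adding the contributions gives
\[
\nu_\kappa=\frac1N\sum_iW_i^\top\Lambda_0\zeta_i+\frac{I_\kappa b_\kappa}n+o_p(r_N),\qquad
\nu_\Lambda=\frac1{2N}\sum_i(\Sigma_0-\zeta_i\zeta_i^\top)-\frac{b_\Sigma}{2n}+o_p(r_N).
\]
Apply \eqref{e:argmax} with $\sqrt\varepsilon=O_p(N^{-1}+n^{-5/2})$, and use $\hat\Sigma-\Sigma_0=-\Sigma_0(\hat\Lambda-\Lambda_0)\Sigma_0+O_p(r_N^2)$. This gives the other two expansions.
\end{proof}

\section*{Proof of Corollary \ref{c:sharp}}

Differentiating the log mixture density twice gives $B-A=\E(\upsilon\,zz^\top\mid\xi)$, where $\upsilon$ is the variance of $(e-x^\top\beta_{k0})/\sigma_{k0}^2$ when $k$ is drawn from the responsibilities. These affine functions of $e$ are not all identical, and all responsibilities are positive. Hence $\upsilon>0$ almost surely. By (C1), $B\succ A\succ0$, and so $b_\Sigma\prec0$. Part (a) now follows from Theorem \ref{t:bias} and the central limit theorem for its leading terms.

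For (b), the formulas for $\partial_\Lambda F_1$ and $\partial_\Lambda F_2$, together with \eqref{e:v}, give
\[
\E\{1_E\,\partial_\Lambda\ell_{\LA,i}(\Psi_0)\}=-\frac{b_\Sigma}{2n}+O(n^{-3/2}).
\]
By the $C^2$ bounds of Lemma \ref{l:exp} and by \eqref{e:bad}, replacing $\Lambda_0$ with $\Lambda_0+\epsilon I/n$ increases $\E\ell_{\LA,i}$ by at least
\[
n^{-2}\big\{-\tfrac\epsilon2\tr b_\Sigma-C\epsilon^2-o(1)\big\}.
\]
This is positive for a small fixed $\epsilon>0$ and all large $n$. So $\Psi_0$ does not maximize $\E\ell_\LA$.

Finally, suppose that $\hat\Sigma$ were consistent for infinitely many fixed values of $n$. For each of them choose $N_n\ge n^3$ such that $P(|\hat\Sigma-\Sigma_0|\le n^{-2})\ge1/2$ at sample size $N_n$. Along this sequence Theorem \ref{t:bias} gives $n(\hat\Sigma-\Sigma_0)\xrightarrow pb_\Sigma\ne0$, a contradiction. \qed

\end{document}
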